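# A Short Weighted-Energy Proof of the Residual Error Bound for the Water Hammer System

Claude

*Autonomous unpublished manuscript*

**Keywords:** physics-informed neural networks, water hammer, a posteriori error estimates, energy method, hyperbolic systems

## ABSTRACT

Salem and Saif bounded the $L^2$ error of a physics-informed approximation to the water hammer system by its residuals, with a constant growing as the square root of the horizon. We give a short, self-contained proof of their theorem. Dividing the error energy density at time $s$ by $t+s$, where $t$ is the time of interest, leaves a perfect square of the right sign, and one integration over the space-time rectangle gives the bound. The proof needs no Grönwall-type lemma, Cauchy–Schwarz inequality, regularised square root or parameter optimisation. It applies to Lipschitz solutions and approximations that share their initial and upstream data, under monotone friction and valve laws. It recovers the interior constant $2$ of the original theorem and lowers the boundary constant from $8$ to $4$. Over this class of problems, neither constant can be reduced while the other is kept fixed.

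## NOMENCLATURE

| Symbol | Definition |
|---|---|
| $h,q$ | exact nondimensional head and discharge |
| $h_\theta,q_\theta$ | approximate head and discharge |
| $u=(e,\varepsilon)$ | error $(h_\theta-h,\ q_\theta-q)$ |
| $r=(r_c,r_m)$ | continuity and momentum residuals |
| $r_v$ | valve residual |
| $\lambda,\phi$ | friction number and friction law |
| $\tau,\psi$ | valve opening and valve law |
| $s,t,T$ | running time, time of evaluation, horizon |
| $\Omega_t$ | the rectangle $[0,1]\times[0,t]$ |
| $M$ | largest head error at the valve |

## 1. INTRODUCTION

A neural approximation of a pressure transient comes with residuals that can be evaluated without knowing the true flow. To use them as a certificate, one needs a stability estimate whose constant stays moderate over several wave reflections. For a penstock between a reservoir and a valve, the main theorem of Salem and Saif [1, Theorem 1] provides such an estimate:

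$$\|e(\cdot,t)\|_{L^2}^2+\|\varepsilon(\cdot,t)\|_{L^2}^2\le 2t\big(\|r_c\|_{L^2(\Omega_t)}^2+\|r_m\|_{L^2(\Omega_t)}^2\big)+8M\|r_v\|_{L^1(0,t)}. \tag{1}$$

It assumes a $C^1$ solution and a $C^1$ approximation that satisfies the initial and reservoir conditions exactly.

The structural input to (1) is elementary, since friction and the valve both dissipate the error. Most of the proof in [1] is spent on the interior forcing. The Cauchy–Schwarz inequality in space produces a nonlinear differential inequality for the energy. This is integrated through a regularised square root, the regularisation parameter is optimised, the result is squared, and Cauchy–Schwarz is applied again in time.

That whole chain can be dropped. The weight $w(s)=1/(t+s)$ satisfies $w'=-w^2$, so differentiating $w|u|^2$ produces the term $-w^2|u|^2$. This is exactly what completes the square with the forcing $2w\,u\cdot r$. The factor $2t$ in (1) is then simply $1/w(t)$.

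### 1.1. Contributions

1. **A direct proof.** Theorem 1 derives (1), with $4M$ in place of $8M$, from one pointwise inequality and one integration. Its hypotheses include those of [1], and $C^1$ regularity is relaxed to Lipschitz regularity.
2. **Two supplements.** Proposition 2 shows that the same calculation allows errors in the initial and reservoir data without an exponential factor. Proposition 3 shows, using a frictionless pipe with a closed valve, that neither constant of Theorem 1 can be lowered on its own. The proof of Theorem 1 uses neither proposition.

### 1.2. Organisation

Section 2 describes earlier arguments and the origin of the ideas used here. Section 3 fixes the problem, and Section 4 contains the proofs. Section 5 compares the available routes, and Section 6 concludes. Appendix A derives the constants quoted in the comparison.

## 2. RELATED WORK

**Energy and residual estimates.** The energy method for symmetric hyperbolic systems goes back to Friedrichs [2]. The sign of the friction term has been used in error estimates for pipe flow, for example by Gugat, Giesselmann and Kunkel [3]. Hillebrecht and Unger [4] obtain residual certificates for physics-informed networks for linear equations by semigroup methods. Our error equations, and our sign arguments for the friction and the valve, are those of [1].

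**Closing the energy inequality.** The shortest earlier route to (1) that we know uses the inequality of Ou-Iang [5]; see also Brezis [6, Lemme A.5]. It states that if $y,g\ge0$ are continuous and $c\ge 0$, then

$$y(s)^2\le c^2+2\int_0^s gy\quad\text{for all } s\in[0,t]\qquad\Longrightarrow\qquad y(t)\le c+\int_0^t g. \tag{2}$$

The usual proof of (2) differentiates a regularised square root, as do the arguments in [1] and in recent work of Smeets [7, Proposition 3.4]. For $C^1$ functions, (2) also yields the bounds of Theorem 1 and Proposition 2, so our contribution is the simpler derivation. Two other common devices are absorption of the supremum of the energy, as in [8], and a horizon-scaled Young inequality followed by Grönwall's lemma, as in [9, proof of Theorem 2.1]. In their usual form both lose the constant $2$ in (1).

**Weights and completed squares.** Time-dependent multipliers are classical for wave equations; Bignardi and Moiola [9] use one that is affine in time. Completing a square by means of a Riccati equation is standard in control theory, where it produces storage functions in the sense of Willems [10] and finite-horizon gain bounds [11]. Our weight solves the simplest such equation, $w'+w^2=0$. We apply this known device pointwise to the error equations, with the initial value $w(0)=1/t$ chosen to give (1) directly.

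## 3. PROBLEM FORMULATION

### 3.1. Governing System

On $\Omega_T$ the nondimensional head and discharge satisfy

$$h_s+q_x=0,\qquad q_s+h_x+\lambda\phi(q)=0,\qquad \phi(z)=z|z|, \tag{3}$$

with the reservoir and valve conditions

$$h(0,s)=0,\qquad q(1,s)=\tau(s)\,\psi\big(h(1,s)\big). \tag{4}$$

The function $\phi$ is increasing, because $\phi'(z)=2|z|$.

### 3.2. Residuals and Assumptions

The residuals of an approximation $(h_\theta,q_\theta)$ are

$$r_c=\partial_sh_\theta+\partial_xq_\theta,\qquad r_m=\partial_sq_\theta+\partial_xh_\theta+\lambda\phi(q_\theta),\qquad r_v(s)=q_\theta(1,s)-\tau(s)\,\psi\big(h_\theta(1,s)\big).$$

Write $u=(e,\varepsilon)=(h_\theta-h,\,q_\theta-q)$, $r=(r_c,r_m)$ and $M=\sup_{0\le s\le T}|e(1,s)|$. Vectors carry the Euclidean norm, and $L^2$ without a stated domain means $L^2(0,1)$. We make three assumptions.

**A1.** The functions $h,q,h_\theta,q_\theta$ are Lipschitz on $\Omega_T$. The pair $(h,q)$ satisfies (3) almost everywhere and satisfies (4).

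**A2.** The number $\lambda$ is nonnegative, $\tau$ is nonnegative, bounded and measurable, and $\psi:\mathbb R\to\mathbb R$ is nondecreasing.

**A3.** The initial and reservoir data are matched exactly: $u(\cdot,0)=0$ and $e(0,\cdot)=0$.

The setting of [1] is a special case. There all four functions are $C^1$ on the closed rectangle, the valve law is $\psi(z)=\sqrt{\max\{1+z/h_0^v,\,0\}}$ with $h_0^v>0$, and the network ansatz enforces A3.

Under A1 the product rule holds almost everywhere, and the fundamental theorem of calculus holds along horizontal and vertical segments. Together with Fubini's theorem, this is all the analysis we need.

## 4. THEORETICAL ANALYSIS

### 4.1. A Posteriori Stability

**Theorem 1.** Assume A1–A3. For every $t\in[0,T]$,

$$\|u(\cdot,t)\|_{L^2}^2\le 2t\,\|r\|_{L^2(\Omega_t)}^2+4M\|r_v\|_{L^1(0,t)}.$$

In particular, (1) holds.

*Proof.* Both sides vanish at $t=0$. Fix $t>0$ and put $w(s)=1/(t+s)$, so that $w'=-w^2$. By (3), the errors satisfy

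$$e_s+\varepsilon_x=r_c,\qquad \varepsilon_s+e_x+\lambda\big(\phi(q_\theta)-\phi(q)\big)=r_m.$$

Multiply these equations by $2we$ and $2w\varepsilon$ respectively, and add. The friction term is nonnegative because $\phi$ is increasing, so

$$\partial_s\big(w|u|^2\big)+\partial_x\big(2we\varepsilon\big)\ \le\ 2w\,u\cdot r-w^2|u|^2\ =\ |r|^2-|r-wu|^2\ \le\ |r|^2. \tag{5}$$

At $x=1$ we have $\varepsilon-r_v=\tau\big(\psi(h_\theta)-\psi(h)\big)$. By A2 this gives $e(\varepsilon-r_v)\ge0$, and hence

$$-e\varepsilon\le M|r_v|\qquad\text{at }x=1. \tag{6}$$

Integrate (5) over $\Omega_t$. The sides $s=0$ and $x=0$ contribute nothing, by A3. Using (6), $w(t)=1/(2t)$ and $0<w\le1/t$, we obtain

$$\frac{1}{2t}\|u(\cdot,t)\|_{L^2}^2\le\|r\|_{L^2(\Omega_t)}^2+\frac{2M}{t}\|r_v\|_{L^1(0,t)}.$$

Multiply by $2t$. ∎

The choice of weight has a simple explanation. For a general positive weight, the step needed in (5) is $2w\,u\cdot r+w'|u|^2\le|r|^2$. This holds for all vectors $u,r$ exactly when $w'+w^2\le0$. The borderline weights are $1/(\sigma+s)$ with $\sigma>0$, and the proof takes $\sigma=t$.

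### 4.2. Inexact Initial and Reservoir Data

Leaving $\sigma$ free and keeping all four sides of the rectangle gives an estimate that does not need A3.

**Proposition 2.** Assume A1 and A2. Let $b_0(s)=h_\theta(0,s)$ and $M_0=\sup_{0\le s\le T}|\varepsilon(0,s)|$. For $t\in[0,T]$, put

$$B=\|u(\cdot,0)\|_{L^2}^2+2M\|r_v\|_{L^1(0,t)}+2M_0\|b_0\|_{L^1(0,t)}.$$

Then

$$\|u(\cdot,t)\|_{L^2}\le\sqrt t\,\|r\|_{L^2(\Omega_t)}+\sqrt B.$$

*Proof.* Let $\rho=\|r\|_{L^2(\Omega_t)}$ and $\sigma>0$. Inequality (5) holds with $w=1/(\sigma+s)$, and neither (5) nor (6) uses A3. At $x=0$ we have $e\varepsilon\le M_0|b_0|$. Integrating (5) over $\Omega_t$ and using $w\le1/\sigma$ gives

$$\|u(\cdot,t)\|_{L^2}^2\le(\sigma+t)\Big(\rho^2+\frac B\sigma\Big)=t\rho^2+B+\sigma\rho^2+\frac{tB}{\sigma}.$$

The infimum of the right-hand side over $\sigma>0$ is $(\sqrt t\,\rho+\sqrt B)^2$. ∎

Proposition 2 of [1] treats a penalised reservoir condition. It obtains a factor $\exp(t)$ and asserts that this factor cannot in general be removed. Its proof uses $|e\varepsilon|\le M|b_0|$ at $x=0$, so its constant $M$ is being taken to bound $|\varepsilon(0,\cdot)|$ as well. With that same bound, the proposition above shows that the exponential factor is unnecessary.

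### 4.3. Sharpness of the Constants

**Proposition 3.** Suppose that $C_1,C_2\ge0$ and that

$$\|u(\cdot,t)\|_{L^2}^2\le C_1t\,\|r\|_{L^2(\Omega_t)}^2+C_2M\|r_v\|_{L^1(0,t)}$$

holds for all problems and approximations satisfying A1–A3 and all $t\in[0,T]$. Then $2C_1+C_2\ge8$. In particular, neither constant in Theorem 1 can be lowered with the other fixed.

*Proof.* Take $T=t=1$, $\lambda=0$, $\tau=0$ and $h=q=0$. For $0<\delta<1$, choose a Lipschitz function $F:\mathbb R\to[0,1]$ that vanishes outside $(1,1+\delta)$ and equals $1$ on an interval of length $(1-\delta)\delta$. Set

$$h_\theta(x,s)=-q_\theta(x,s)=(1+s)F(x+s).$$

Since $F=0$ on $[0,1]$, assumption A3 holds. Direct differentiation gives $r_c=-r_m=F(x+s)$, and $r_v(s)=-(1+s)F(1+s)$. Therefore

$$\|r\|_{L^2(\Omega_1)}^2\le2\delta,\qquad M\le1+\delta,\qquad\|r_v\|_{L^1(0,1)}\le(1+\delta)\delta,$$

while

$$\|u(\cdot,1)\|_{L^2}^2=8\int_1^2F^2\ge8(1-\delta)\delta.$$

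The assumed inequality gives $8(1-\delta)\le2C_1+C_2(1+\delta)^2$. Let $\delta\to0$. ∎

## 5. DISCUSSION

### 5.1. Comparison of the Arguments

All the routes below share the error equations and the two sign arguments. They differ in how they handle the forcing $u\cdot r$. The constants are those of Proposition 3, and the target (1) requires $C_1\le2$ and $C_2\le8$.

| Route | Treatment of the forcing | $C_1$ | $C_2$ | Gives (1) |
|---|---|---|---|---|
| Salem and Saif [1] | Cauchy–Schwarz in space, regularised square root, optimisation, squaring, Cauchy–Schwarz in time | $2$ | $8$ | yes |
| Ou-Iang inequality | Cauchy–Schwarz in space, inequality (2) and its proof, squaring, Cauchy–Schwarz in time | $2$ | $4$ | yes |
| Absorbing the supremum | Young's inequality, supremum in time, absorption | $4$ | $4$ | no |
| Scaled Grönwall argument | Young's inequality, Grönwall's lemma | $\exp(1)$ | $2\exp(1)$ | no |
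| Theorem 1 | one completed square under the weight $1/(t+s)$ | $2$ | $4$ | yes |

Both earlier routes that reach (1) first pass to a nonlinear inequality for the energy and then solve it. In the proof of Theorem 1 no such inequality arises: (5) is already in divergence form, and its right-hand side contains only the residual.

### 5.2. Limitations

As in [1], the existence of a solution is assumed, and the bound involves $M$, which must be estimated separately before the certificate can be evaluated. Assumption A1 admits kinks along characteristics but excludes jumps. Proposition 3 concerns the whole class A1–A3, so better constants may hold for a particular plant or network family. The quadrature and approximation results of [1] are separate from its stability theorem and are not revisited here.

## 6. CONCLUSION

Under A1–A3, the residual error bound for the water hammer system follows by integrating the single pointwise inequality (5). The weight $1/(t+s)$ replaces the nonlinear comparison argument of earlier proofs, keeps the interior constant of [1] and halves its boundary constant.

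## APPENDIX A. CONSTANTS OF THE EARLIER ROUTES

This appendix supports the table in Section 5.1 and is not used in Section 4. Assume A1–A3 with $C^1$ functions, and fix $t>0$. Put

$$N(s)=\|u(\cdot,s)\|_{L^2}^2,\qquad R(s)=\|r(\cdot,s)\|_{L^2}^2,\qquad \rho^2=\int_0^tR,\qquad B=2M\|r_v\|_{L^1(0,t)}.$$

The unweighted energy identity, inequality (6) and Cauchy–Schwarz in space give

$$N(s)\le B+2\int_0^s\sqrt{NR},\qquad 0\le s\le t.$$

**A.1 Ou-Iang inequality.** By (2), $\sqrt{N(t)}\le\sqrt B+\int_0^t\sqrt R$. Squaring and applying Cauchy–Schwarz in time gives $N(t)\le2t\rho^2+2B$.

**A.2 Absorbing the supremum.** Let $N^*=\max_{[0,t]}N$. From $2\sqrt{NR}\le N/(2t)+2tR$ we get $N^*\le B+N^*/2+2t\rho^2$. Hence $N(t)\le4t\rho^2+2B$.

**A.3 Scaled Grönwall argument.** From $2\sqrt{NR}\le N/t+tR$ we get $N(s)\le B+t\rho^2+t^{-1}\int_0^sN$. Grönwall's lemma then gives $N(t)\le\exp(1)\,(t\rho^2+B)$.
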